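# An Error Estimate for the Total Variation Scheme for Mean Curvature Motion, and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the Almgren–Taylor–Wang scheme, in Chambolle's total variation form, approximates mean curvature motion past all singularities with an error $O(\sqrt{h\log(1/h)})$, where $h$ is the time step. The error is that of the level set function in the uniform norm, for Lipschitz initial data and bounded times. The estimate holds in every dimension, with arbitrary norms (crystalline ones included) as surface tension and mobility, and the exponent $1/2$ is optimal. We deduce that the motion depends Hölder continuously on the two norms. We also show that the isotropic pixel implementation converges, with a rate, when the pixel size is a high enough power of $h$ (in the plane, $o(h^5)$).

**Keywords:** total variation, mean curvature motion, crystalline flow, minimizing movements, error estimates

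## 1. Introduction

In the last section of [4], Chambolle moves a set by denoising its signed distance function with the total variation, thresholding the result, and repeating. This realizes the implicit scheme of Almgren, Taylor and Wang [1] and of Luckhaus and Sturzenhecker [18]. It makes sense for any surface tension $\varphi$ and mobility $\psi$, and is meant to approximate the level set equation

$$\partial_tU=\psi(\nabla U)\operatorname{div}\nabla\varphi(\nabla U),\qquad U(\cdot,0)=u_0. \tag{1}$$

Convergence past singularities was proved in [5] in the isotropic case and in [13] for smooth anisotropies. It was proved in [8] for any norm $\varphi=\psi$, and by Chambolle, Morini, Novaga and Ponsiglione [7] in general. See [11] for recent work on the structure of the limit. These proofs use compactness and give no rate. Error bounds past singularities exist for other approximations of the isotropic equation [12, 19], but we know of none for this scheme, even in the isotropic case.

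In this paper we show that for any two norms $\varphi,\psi$ on $\mathbb R^n$ and any $L$-Lipschitz $u_0$, the level set function $U_h$ of the scheme satisfies

$$\|U_h(\cdot,t)-U(\cdot,t)\|_\infty\le C_0L\sqrt{nKh\log(2+t/h)},\qquad K=\max\varphi/\psi,$$

with an absolute constant $C_0$ (Theorem 3.1). For every pair of norms there is a 1-Lipschitz datum whose error is $\sqrt{2Kh}$. We do not know whether the logarithm is needed. The proof does not use the existing convergence theory, and it allows an error at each step.

We give two applications. A small relative change $\delta$ of the norms changes $U$ by $O(\delta^{1/4}\sqrt{\log(1/\delta)})$, which gives a rate for crystalline approximations (Section 4). The algorithm of [4] itself, with its forward difference total variation, converges past singularities under a restrictive condition on the pixel size (Section 5).

## 2. Notations and Preliminary Remarks

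Let $n\ge2$, and let $\varphi,\psi$ be norms on $\mathbb R^n$, with polar norms $\varphi^\circ,\psi^\circ$. The Wulff shapes $W^\varphi=\{\varphi^\circ\le1\}$ and $W^\psi=\{\psi^\circ\le1\}$ satisfy $W^\varphi\subset KW^\psi$. Distances and Lipschitz constants refer to $\psi^\circ$. For $E\subset\mathbb R^n$ we let

$$d_E(x)=\operatorname{dist}(x,E^c)-\operatorname{dist}(x,E).$$

This function is 1-Lipschitz and increases with $E$, and $d_{E^c}=-d_E$.

We use the following result on total variation denoising [3, 8]. *For $h>0$ and $g\in L^2_{loc}(\mathbb R^n)$, there is a unique $u=S_hg\in BV_{loc}\cap L^2_{loc}$ such that, for some vector field $z$,*

$$u-h\operatorname{div}z=g,\qquad \varphi^\circ(z)\le1,\qquad z\cdot Du=\varphi(Du). \tag{2}$$

*Moreover, $g\le g'$ implies $S_hg\le S_hg'$.* Hence $S_h$ is odd, commutes with translations and with the addition of constants, and does not increase Lipschitz constants. For Lipschitz $u$, the last two conditions in (2) mean that $z\in\partial\varphi(\nabla u)$ a.e. We set $S_hd_\emptyset=-\infty$ and $S_hd_{\mathbb R^n}=+\infty$.

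One step of the scheme is $T_hE=\{S_hd_E>0\}$. With $[\cdot]$ the integer part, its level set function is

$$U_h(x,t)=\sup\{s: x\in T_h^{[t/h]}\{u_0>s\}\}.$$

Given $\rho\ge0$, we call a sequence of sets $(E_j)_{j\ge0}$ an *$(h,\rho)$-subflow* if

$$E_j\subset\{S_hd_{E_{j-1}}\ge-\rho\}\quad\text{for all }j\ge1.$$

It is an *$(h,\rho)$-flow* if $(E_j^c)$ is such a subflow too, that is, if also $\{S_hd_{E_{j-1}}>\rho\}\subset E_j$. The iterates of $T_h$ form an $(h,0)$-flow.

A norm is *elliptic* if it is smooth away from $0$ and its square has a positive definite Hessian there. Two pairs $(\varphi,\psi)$ and $(\tilde\varphi,\tilde\psi)$ are *$\delta$-close* if $\tilde\varphi/\varphi$ and $\tilde\psi/\psi$ lie between $(1+\delta)^{-1}$ and $1+\delta$. Every pair is $\delta$-close to an elliptic pair, for every $\delta>0$.

We first compare one step of the scheme for two close pairs. Unless otherwise stated, $C$, $c$ and $\delta_0$ are positive constants that depend only on $n$ and on the equivalence constants between our norms and the Euclidean norm.

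**Lemma 2.1.** *Let $v$ be Lipschitz, let $\xi$ be a bounded vector field, and let $e,\gamma\ge0$. Assume that $v-h\operatorname{div}\xi\le e$ and $\xi\cdot\nabla v\ge-\gamma$ in the Euclidean ball $B_R(x_0)$. If $m=v(x_0)>0$, then for all $p\ge1$*

$$m\,\min(m/R,1)^{n/(p+1)}\le C\big(e+hp/R+\sqrt{h\gamma p}\big),$$

*where $C$ also depends on $\|\xi\|_\infty$ and on the Lipschitz constant of $v$.*

**Proof:** Let $\zeta=(1-|x-x_0|/R)_+$ and $f=\zeta v_+$. Testing the inequality with $\zeta^{p+1}v_+^p$ gives

$$\int_{B_R} f^{p+1}\le(e+Chp/R)\int_{B_R} f^p+h\gamma p\int_{B_R} f^{p-1}.$$

By Hölder's inequality, the norm of $f$ in $L^{p+1}$, for the normalized measure on $B_R$, is at most $e+Chp/R+\sqrt{h\gamma p}$. On the other hand, $f\ge m/4$ on a ball of radius $c\min(m,R)$. □

**Lemma 2.2.** *(a) If $g$ is 1-Lipschitz, then $|S_hg-g|\le C\sqrt h$.*

*(b) If two pairs of norms are $\delta$-close with $\delta\le\delta_0$, then every $(h,\rho)$-subflow for one is an $(h,\tilde\rho)$-subflow for the other, where*

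$$\tilde\rho=(1+C\delta)\rho+C\sqrt{h\delta\log(1/\delta)}.$$

**Proof:** For (a), apply Lemma 2.1 to $v=\pm(S_hg-g)$ and $\xi=\pm z$, with $e=0$, $\gamma=C$, $R=\sqrt h$ and $p=1$.

For (b), take $E\ne\emptyset,\mathbb R^n$. Let $d,u,z$ and $\tilde d,\tilde u,\tilde z$ be its signed distances and the corresponding solutions of (2), for the two pairs. We have

$$(z-\tilde z)\cdot\nabla(u-\tilde u)\ge-\delta\varphi(\nabla u)-\delta\tilde\varphi(\nabla\tilde u)\ge-C\delta.$$

Fix $x_0$, and let $p=\log(1/\delta)$ and $R=\sqrt{hp/\delta}+|u(x_0)|$. By (a), $|d-\tilde d|\le\delta|d|\le C\delta R$ in $B_R(x_0)$. Lemma 2.1 shows that $y=|u(x_0)-\tilde u(x_0)|/R$ satisfies $y\min(y,1)^{n/(p+1)}\le C\delta$. Since $\delta^{n/(p+1)}\ge e^{-n}$, we get $y\le C\delta$. Thus

$$\tilde u\ge u-C\delta|u|-C\sqrt{h\delta\log(1/\delta)}$$

everywhere. If $C\delta\le1$, this gives $\{u\ge-\rho\}\subset\{\tilde u\ge-\tilde\rho\}$. □

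## 3. The Error Estimate

We can now state the main result. We write

$$\omega(h,t)=C_0\sqrt{nKh\log(2+t/h)},$$

where $C_0$ is a suitable absolute constant.

**Theorem 3.1.** *Let $\varphi,\psi$ be any norms and let $u_0$ be $L$-Lipschitz, $L>0$. As $h\to0$, $U_h$ converges to a function $U$, and the following hold for all $h>0$ and $t\ge0$.*

*(i) $\|U_h(\cdot,t)-U(\cdot,t)\|_\infty\le L\,\omega(h,t)$.*

*(ii) Let $(E_j)$ be an $(h,\rho)$-flow with $\{u_0>s\}\subset E_0\subset\{u_0\ge s\}$. Then, for $j=[t/h]$ and $e=L(\omega(h,t)+j\rho)$,*

$$\{U(\cdot,t)>s+e\}\subset E_j\subset\{U(\cdot,t)\ge s-e\}.$$

*(iii) There is a 1-Lipschitz $u_0$ for which the left-hand side of (i) equals $\sqrt{2Kh}$ whenever $t\ge h$.*

The limit of $U_h$ is identified in [7] as the generalized solution of (1), which is the viscosity solution when the norms are elliptic. We use this only to name $U$. With $u_0=d_{E_0}$ and $s=0$, (ii) places the computed set between the exact evolutions of the two parallel sets of $E_0$ at distance $e$. This remains meaningful when the evolution of $E_0$ is not unique.

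The proof follows the gap between two sets that move with different time steps. In the next two lemmas, $\varphi$ and $\psi$ are elliptic.

**Lemma 3.2.** *Let $g$ be Lipschitz and $F=\{S_hg\ge-\rho\}$. Let $f$ be of class $C^2$, and assume that $f|_F$ has a local minimum at a point $x\in F$ where $\nabla f(x)\neq0$. Then*

$$\operatorname{tr}\big(D^2\varphi(\nabla f(x))\,D^2f(x)\big)\ge-\frac{g(x)+\rho}{h}.$$

**Proof:** Suppose not. Let $u=S_hg$, and replace $f$ by $f-f(x)+|\cdot-x|^4$. On a small closed ball $B$ centered at $x$ we have $\nabla f\ne0$, and $\zeta=\nabla\varphi(\nabla f)$ satisfies $h\operatorname{div}\zeta<-g-\rho-\theta$ for some $\theta>0$. We may also assume that $u<-\rho$ on $\partial B\cap\{f\le0\}$.

Choosing $\kappa\in(0,\theta)$ small and then $M$ large, we make $\Phi=-\rho-\kappa+Mf_+$ larger than $u$ on $\partial B$. The function $v=(u-\Phi)_+$ vanishes on $\partial B$, and $v(x)\ge\kappa$. Since $z\in\partial\varphi(\nabla u)$ and $\zeta\in\partial\varphi(\nabla\Phi)$ a.e.,

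$$0\le h\int_B(z-\zeta)\cdot\nabla v=-\int_B(u-g-h\operatorname{div}\zeta)\,v\le-(\theta-\kappa)\int_Bv<0,$$

a contradiction. □

Fix $r>0$. We measure the gap between two sets by

$$G(A,B)=\inf_{x\in A,\,y\in B}N(y-x),\qquad N(x)=\operatorname{dist}(x,rW^\varphi).$$

The function $N$ is even and convex. Its sublevel set $\{N\le s\}=rW^\varphi+sW^\psi$ has support function $r\varphi+s\psi$. The map $(P,s)\mapsto r\nabla\varphi(P)+s\nabla\psi(P)$ is therefore a diffeomorphism from $\{\psi=1\}\times[0,\infty)$ onto $\{\varphi^\circ\ge r\}$. Outside $rW^\varphi$, $N$ is smooth and

$$x=r\nabla\varphi(P)+N(x)\nabla\psi(P),\qquad P=\nabla N(x),\quad\psi(P)=1.$$

Differentiating and taking the trace, we find

$$n=\operatorname{tr}\big((rD^2\varphi(P)+ND^2\psi(P))D^2N\big)+1.$$

All three Hessians are nonnegative, so

$$\operatorname{tr}\big(D^2\varphi(\nabla N)\,D^2N\big)\le n/r\quad\text{outside }rW^\varphi. \tag{3}$$

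This bound does not depend on the ellipticity of the norms.

The field $Z$ equal to $\nabla\varphi(\nabla N)$ outside $rW^\varphi$ and to $x/r$ inside is Lipschitz. It satisfies $Z\in\partial\varphi(\nabla N)$ and $\operatorname{div}Z\le n/r$. Hence $N=S_h(N-h\operatorname{div}Z)\ge S_hN-hn/r$, that is,

$$S_hN\le N+hn/r. \tag{4}$$

Finally, let $A,B$ be nonempty with $G(A,B)>0$. Then

$$d_A(x)\le N(y-x)-G(A,B)\qquad\text{for all }x\in\mathbb R^n,\ y\in B. \tag{5}$$

If $d_A(x)\le0$, this is the triangle inequality. If $d_A(x)=s>0$, then $A$ contains the open ball of radius $s$ about $x$, so that $0<G(A,B)\le(N(y-x)-s)_+$.

**Lemma 3.3.** *Let $A'=\{S_hd_A\ge-\rho\}$ and $B'$ be nonempty sets, and let $D=G(A',B')$ and $D_1=G(A,B')$.*

*(a) If $D_1>0$, then $D\ge D_1-\rho-hn/r$.*

*(b) Assume also that $B'=\{S_{h'}d_B\ge-\rho'\}$, and let $D_2=G(A',B)$. If $D,D_1,D_2>0$, then the numbers*

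$$\alpha=1+\frac{r}{nh}(D-D_1+\rho),\qquad\beta=1+\frac{r}{nh'}(D-D_2+\rho')$$

*are positive, and $\alpha\beta\ge1$.*

**Proof:** For $x\in A'$ and $y\in B'$, (5) and (4) give

$$-\rho\le S_hd_A(x)\le N(y-x)-D_1+hn/r.$$

This proves (a).

For (b), take $\eta>0$, and let $(x,y)$ minimize

$$\Psi(x,y)=N(y-x)+\eta\sqrt{1+|x|^2}$$

over the closed set $A'\times B'$. As $\eta\to0$ we have $N(y-x)\to D>0$, so $y-x$ stays in a compact set where $N$ is smooth.

We apply the theorem on sums [9, Theorem 3.2] to the zero functions on $A'$ and on $B'$. It yields symmetric matrices $X_1,X_2$ such that

$$\begin{pmatrix}X_1&0\\0&X_2\end{pmatrix}\le D^2\Psi+\eta(D^2\Psi)^2=\begin{pmatrix}D^2N&-D^2N\\-D^2N&D^2N\end{pmatrix}+O(\eta). \tag{6}$$

Moreover, $(\nabla_x\Psi,X_1)$ belongs to the closure of the second order superjet of $0$ relative to $A'$ at $x$, and $(\nabla_y\Psi,X_2)$ to that relative to $B'$ at $y$. Here $\nabla_y\Psi=P=\nabla N(y-x)$ and $\nabla_x\Psi=-P+O(\eta)$, with $\psi(P)=1$.

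Let $\Sigma_1,\Sigma_2$ be the nonnegative square roots of $D^2\varphi(\nabla_x\Psi)$ and $D^2\varphi(P)$. Since $\varphi$ is even, $\Sigma_1-\Sigma_2\to0$. Lemma 3.2 applies to superjets with nonzero gradient, and by continuity to their limits. Together with (5), it gives

$$\operatorname{tr}(\Sigma_1^2X_1)\ge-\frac{d_A(x)+\rho}{h}\ge\frac nr(1-\alpha)-o(1),$$

and in the same way $\operatorname{tr}(\Sigma_2^2X_2)\ge\frac nr(1-\beta)-o(1)$.

Now fix $\mu\in\mathbb R$. Evaluate (6) on the vectors $(\Sigma_1e_i,\mu\Sigma_2e_i)$, where $(e_i)$ is the canonical basis, and sum over $i$. By (3),

$$\operatorname{tr}(\Sigma_1^2X_1)+\mu^2\operatorname{tr}(\Sigma_2^2X_2)\le(1-\mu)^2\frac nr+o(1).$$

In the limit we obtain $\alpha-2\mu+\beta\mu^2\ge0$ for every real $\mu$, which proves (b). □

The inequality $\alpha\beta\ge1$ becomes linear after an exponential change of unknown. This leads to a quantitative avoidance principle for two different time steps.

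**Proposition 3.4.** *Let $\varphi,\psi$ be any norms. Let $(A_j)$ be an $(h,\rho)$-subflow and $(B_k)$ an $(h',\rho')$-subflow. Given $t\ge0$, let $j=[t/h]$, $k=[t/h']$ and*

$$\Delta=\sqrt{8nK(h+h')\log(2j+2k+2)}.$$

*If $\operatorname{dist}(A_0,B_0)>j\rho+k\rho'+\Delta$, then $A_j\cap B_k=\emptyset$.*

**Proof:** The hypothesis is a strict inequality. By Lemma 2.2(b) it remains true, with slightly larger $\rho,\rho'$, for a close enough elliptic pair. So we assume that the norms are elliptic. By monotonicity we may enlarge the sets, so that all the inclusions defining the subflows are equalities. We may also assume that $A_j$ and $B_k$ are nonempty, and then so are all the earlier sets.

Let

$$H=h+h',\qquad\theta=h'/H,\qquad\ell=2\log(2j+2k+2),\qquad r=\sqrt{nH\ell/K},\qquad b=\frac{r}{nH}.$$

For $0\le i\le j$ and $0\le l\le k$, put $D_{il}=G(A_i,B_l)$ and

$$Y_{il}=\begin{cases}e^{bD_{il}}&\text{if }D_{il}>0,\\0&\text{if }D_{il}=0.\end{cases}$$

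Set $Y_{il}=0$ if an index is negative. We claim that for $(i,l)\ne(0,0)$,

$$Y_{il}+2\ge\theta e^{-b\rho}\,Y_{i-1,l}+(1-\theta)e^{-b\rho'}\,Y_{i,l-1}. \tag{7}$$

We have $\theta\le e^{-(1-\theta)}=e^{-bhn/r}$, and likewise $1-\theta\le e^{-bh'n/r}$. By Lemma 3.3(a), each of the two terms on the right of (7) is thus at most $e^{bD_{il}}$. This proves (7) if one of these terms vanishes, or if $D_{il}=0$.

In the remaining case Lemma 3.3(b) applies. Using $e^s\le1/(1-s)$ for $s<1$, and $\beta\ge1/\alpha$, we find that the right-hand side of (7) divided by $Y_{il}$ is

$$\theta e^{h(1-\alpha)/H}+(1-\theta)e^{h'(1-\beta)/H}\le\frac{h'}{h'+h\alpha}+\frac{h}{h+h'\beta}\le\frac{h'}{h'+h\alpha}+\frac{h\alpha}{h\alpha+h'}=1.$$

The claim is proved.

By induction on $i+l$, (7) yields

$$Y_{jk}\ge\binom{j+k}{j}\theta^j(1-\theta)^k\,e^{-b(j\rho+k\rho')}\,Y_{00}-2(j+k). \tag{8}$$

The inequalities $jh\le(k+1)h'$ and $kh'\le(j+1)h$ say that $j$ is a mode of the binomial law with parameters $j+k$ and $\theta$. The binomial weight in (8) is therefore at least $1/(j+k+1)$. Since $Kr=\ell/b=\Delta/2$, we also have

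$$D_{00}\ge\operatorname{dist}(A_0,B_0)-Kr>j\rho+k\rho'+\ell/b.$$

Hence $Y_{jk}\ge4(j+k+1)-2(j+k)>0$, and $G(A_j,B_k)>0$. □

**Proof of Theorem 3.1:** Fix $h,h',t$, and let $j,k,\Delta$ be as in Proposition 3.4. Assume that $U_h(x,t)>s$, so that $x\in T_h^j\{u_0>s\}$. If $s'<s-L\Delta$, the sets $\{u_0>s\}$ and $\{u_0\le s'\}$ are more than $\Delta$ apart. We apply the proposition to the subflows $T_h^i\{u_0>s\}$ and $(T_{h'}^l\{u_0>s'\})^c$, and find that $x\in T_{h'}^k\{u_0>s'\}$. Hence $U_h\le U_{h'}+L\Delta$ at time $t$, and the same holds with $h$ and $h'$ exchanged.

Taking $h'>t$, for which $U_{h'}(\cdot,t)=u_0$, shows that $U_h$ is finite. Taking $h/2\le h'\le h$ gives

$$\|U_h(\cdot,t)-U_{h'}(\cdot,t)\|_\infty\le4L\sqrt{nKh\log(2+6t/h)}.$$

Any $h'\le h$ is reached from $h$ through the steps $h/2,h/4,\dots$, and the series $\sum_i\sqrt{(1+i)2^{-i}}$ converges. Thus $\|U_h(\cdot,t)-U_{h'}(\cdot,t)\|_\infty\le L\,\omega(h,t)$ for all $h'\le h$. This proves the convergence and (i).

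For (ii) we take $h'=h$. If $x\in E_j$, we compare $(E_i)$ with $(T_h^i\{u_0>s'\})^c$ for $s'<s-L(j\rho+\Delta)$, and obtain $U_h(x,t)\ge s-L(j\rho+\Delta)$. If $x\notin E_j$, we compare $(E_i^c)$ with $T_h^i\{u_0>s'\}$ for $s'>s+L(j\rho+\Delta)$, and obtain $U_h(x,t)\le s+L(j\rho+\Delta)$. Then (ii) follows from (i), after increasing $C_0$.

For (iii), choose $\nu$ with $\psi(\nu)=1$ and $\varphi(\nu)=K$, and let $u_0(x)=-|\nu\cdot x|$. Its nonempty superlevel sets are the slabs $E=\{|\nu\cdot x|<a\}$, with $d_E=a-|\nu\cdot x|$. Put $a_h=\sqrt{2Kh}$. Then

$$S_hd_E=a-\max(|\nu\cdot x|,a_h).$$

Indeed, (2) holds with $z=\zeta(\nu\cdot x)q$, where $q\in\partial\varphi(\nu)$ and $\zeta$ is the odd function with $hK\zeta'(\tau)=-(a_h-|\tau|)_+$. So $T_h$ fixes the slab if $a>a_h$ and removes it otherwise. Hence $U_h=\min(u_0,-a_h)$ for $t\ge h$, while $U=u_0$. □

**Remark.** Comparing two implicit schemes by a recursion in two indices is the method of Crandall and Liggett [10]. Their linear recursion corresponds to the choice $\mu=1$ in Lemma 3.3, which gives only $\alpha+\beta\ge2$. The stronger inequality $\alpha\beta\ge1$ is what survives exponentiation. It allows us to discard the pairs of times at which the sets overlap, and to pay only a logarithm for the small binomial weight in (8).

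**Remark.** Testing (6) with vectors of unequal lengths is familiar from convexity proofs such as [2]. Regularizing the mobility by a small multiple of $\varphi$ is an idea of [7]. Here it serves only to measure the gap, and the scheme itself is left unchanged.

## 4. Crystalline Approximation

A classical way to compute curvature motion is to replace the Wulff shape by a polytope. Solutions are known to be stable under such approximations [7, 14, 16], and [7] also controls changes of the mobility alone. Girão [15] obtained a rate for smooth convex curves. We obtain a rate for all Lipschitz data, in every dimension.

**Theorem 4.1.** *Let $(\varphi,\psi)$ and $(\tilde\varphi,\tilde\psi)$ be $\delta$-close pairs of norms, with $0<\delta\le\delta_0$. Let $U,\tilde U$ be the corresponding solutions of (1), with the same $L$-Lipschitz initial datum. Then for all $t>0$*

$$\|U(\cdot,t)-\tilde U(\cdot,t)\|_\infty\le CL\sqrt t\;\delta^{1/4}\sqrt{\log(1/\delta)}.$$

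**Proof:** By Lemma 2.2(b), the iterates of the scheme for $(\tilde\varphi,\tilde\psi)$ form $(h,\rho)$-flows for $(\varphi,\psi)$, with $\rho=C\sqrt{h\delta\log(1/\delta)}$. Applying Theorem 3.1(ii) at every level $s$, we get $|\tilde U_h-U|\le L(\omega(h,t)+t\rho/h)$ at time $t$. Theorem 3.1(i) bounds $|\tilde U_h-\tilde U|$. Therefore

$$\|U(\cdot,t)-\tilde U(\cdot,t)\|_\infty\le CL\Big(\sqrt{h\log(2+t/h)}+t\sqrt{\delta\log(1/\delta)/h}\Big).$$

We choose $h=t\sqrt\delta$. □

For instance, the motion in the plane whose Wulff shape is a regular $2M$-gon inscribed in the unit circle, with Euclidean mobility, approximates the isotropic motion within $CL\sqrt{t\log M/M}$ for large $M$. We do not claim that the exponent $1/4$ is optimal.

## 5. The Algorithm on a Pixel Grid

We now let $\varphi=\psi$ be the Euclidean norm and turn to the algorithm of [4]. The cube $\Omega=[0,1]^n$ is divided into pixels of side $\varepsilon$. Sets and functions on $\Omega$ are extended to $\mathbb R^n$ by reflection across the faces, which accounts for the Neumann condition.

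Grid functions are identified with functions that are constant on each pixel, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ refer to $L^2(\Omega)$. The gradient $\nabla_\varepsilon$ consists of the forward differences divided by $\varepsilon$, each being set to $0$ at the last index. We let $\operatorname{div}_\varepsilon=-\nabla_\varepsilon^*$ and $J(w)=\int_\Omega|\nabla_\varepsilon w|$.

Given $E_{j-1}$, one computes values $g^\varepsilon$ of $d_{E_{j-1}}$ at the pixel centers and solves

$$\min_w\ \frac{\|w-g^\varepsilon\|^2}{2h}+J(w). \tag{9}$$

Then $E_j$ is the union of the pixels where $w>0$. Problem (9) is problem (6) of [4] with $\lambda=h/\varepsilon$. We allow errors of size

$$\sigma=(h\varepsilon)^{1/3}$$

at each pixel, both in the distances and in the computed minimizer.

The functional $J$ is not submodular, so the usual proof of the comparison principle is not available. The fully discrete convergence theorem of [6] concerns crystalline energies with pairwise interactions, and does not cover this case.

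**Theorem 5.1.** *Let $0<\varepsilon\le h\le1$ and $\emptyset\ne E_0\subsetneq\Omega$. Let $U$ solve (1) with $u_0=d_{E_0}$. For $t\ge0$ and $j=[t/h]$, the sets computed by the algorithm satisfy*

$$\{U(\cdot,t)>e\}\subset E_j\subset\{U(\cdot,t)\ge-e\},\qquad e=C\Big(\sqrt{h\log(2+t/h)}+\frac th(h\varepsilon)^{\frac{2}{3n+6}}\Big),$$

*where $C$ depends only on $n$.*

In the plane, $e\to0$ on bounded time intervals if $h\to0$ and $\varepsilon=o(h^5)$. The rate of Theorem 3.1 is recovered if $\varepsilon\le h^8$.

Theorem 5.1 follows from Theorem 3.1(ii) and the next lemma, which shows that $(E_j)$ is an $(h,C\sigma^{2/(n+2)})$-flow. Note that $\varepsilon\le\sigma\le\sqrt h\le1$.

**Lemma 5.2.** *Let $g$ be 1-Lipschitz and invariant under the reflections, and assume that $|g^\varepsilon-g|\le\sigma$ at the pixel centers. Then the solution $w$ of (9) satisfies $|w-S_hg|\le C\sigma^{2/(n+2)}$ in $\Omega$.*

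**Proof:** There is a discrete field $p$ such that

$$w-h\operatorname{div}_\varepsilon p=g^\varepsilon,\qquad|p|\le1,\qquad p\cdot\nabla_\varepsilon w=|\nabla_\varepsilon w|.$$

Comparing $w$ with the samples of $g$ in (9) shows that $J(w)\le C$.

We first bound the error in $L^2$, by mollification as in [20]. The function $u=S_hg$ is 1-Lipschitz and invariant under the reflections. Averaging over periods and reflections, we may assume that the field $z$ in (2) is symmetric too. A subscript $\sigma$ will denote convolution with a smooth radial kernel of radius $\sigma$. The normal component of $z_\sigma$ vanishes on $\partial\Omega$.

Let $\bar u,\bar g$ be the pixel averages of $u_\sigma,g_\sigma$. Let $\bar p^{\,i}$ be the average of $z^i_\sigma$ over the face of the pixel with outer normal $e_i$. Then $\bar u-h\operatorname{div}_\varepsilon\bar p=\bar g$, and on each pixel

$$|\bar g-g^\varepsilon|+|\bar u-u|\le C\sigma,\qquad|\bar p-z_\sigma|+|\nabla_\varepsilon\bar u-\nabla u_\sigma|\le C\varepsilon/\sigma.$$

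Using $\int_\Omega|\nabla u_\sigma|\le\int_\Omega|\nabla u|=\int_\Omega z\cdot\nabla u$ and integrating by parts, we get

$$\int_\Omega\big(|\nabla u_\sigma|-z_\sigma\cdot\nabla u_\sigma\big)\le\frac1h\int_\Omega(g-u)\big(u-(u_\sigma)_\sigma\big)\le C\frac{\sigma^2}h.$$

The last step follows from Parseval's identity, since $g-u$ and $u$ have bounded gradients and the kernel is even. As $|\bar p|\le1+C\varepsilon/\sigma$, we deduce

$$\langle p-\bar p,\nabla_\varepsilon(w-\bar u)\rangle\ge-C\frac\varepsilon\sigma J(w)-\int_\Omega\big(|\nabla_\varepsilon\bar u|-\bar p\cdot\nabla_\varepsilon\bar u\big)\ge-C\Big(\frac\varepsilon\sigma+\frac{\sigma^2}h\Big).$$

Subtracting the two discrete equations and testing with $w-\bar u$ now gives

$$\|w-\bar u\|^2\le C(\sigma^2+h\varepsilon/\sigma)\le C\sigma^2.$$

From here on, $u$ denotes its samples at the pixel centers, so that $|\nabla_\varepsilon u|\le\sqrt n$. We let $v=w-u$ and $M=\max|v|$, and assume that $M>0$. We have shown that $\|v\|\le C\sigma$.

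We pass to a uniform bound by De Giorgi's iteration. For $s\ge0$ and $0<\tau\le M$, let

$$A(s)=\{v>s\},\qquad F=(v-s)_+,\qquad f=(v-s-\tau)_+.$$

By Lemma 2.2(a), $g^\varepsilon-w\le C\sqrt h-v$. Therefore

$$\langle p,\nabla_\varepsilon F\rangle=\frac1h\langle g^\varepsilon-w,F\rangle\le C|A(s)|. \tag{10}$$

Call *stencil* of a pixel the set formed by it and its forward neighbors. If the stencil does not meet $A(s)$, both $\nabla_\varepsilon F$ and $\nabla_\varepsilon f$ vanish at that pixel. Otherwise we claim that

$$p\cdot\nabla_\varepsilon F\ge c(\tau/M)^2|\nabla_\varepsilon f|-C. \tag{11}$$

This is clear if $|\nabla_\varepsilon v|\le2\sqrt n$. If not, $|\nabla_\varepsilon w|$ lies between $\frac12|\nabla_\varepsilon v|$ and $2|\nabla_\varepsilon v|$. Since $\nabla_\varepsilon v\cdot\nabla_\varepsilon F\ge|\nabla_\varepsilon F|^2$, we get

$$p\cdot\nabla_\varepsilon F\ge\frac{|\nabla_\varepsilon F|^2}{2|\nabla_\varepsilon v|}-C.$$

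When $\nabla_\varepsilon f\neq0$, $v$ exceeds $s+\tau$ somewhere on the stencil. The oscillations on the stencil then satisfy

$$\operatorname{osc}F\ge\min(\operatorname{osc}v,\tau)\ge\frac{\tau}{2M}\operatorname{osc}v.$$

So $|\nabla_\varepsilon F|\ge c(\tau/M)|\nabla_\varepsilon v|$, and (11) follows because $|\nabla_\varepsilon f|\le|\nabla_\varepsilon v|$.

By (10) and (11), $J(f)\le C(M/\tau)^2|A(s)|$. If $|A(s)|\le1/2$, the Sobolev inequality in $BV(\Omega)$ yields

$$\tau\,|A(s+2\tau)|^{1-1/n}\le C(M/\tau)^2|A(s)|.$$

Assume that $|A(M/2)|\le1/2$, and let $s_i=\frac34M-2^{-i-2}M$ and $a_i=|A(s_i)|/M^n$. Then $a_{i+1}\le(C8^ia_i)^{n/(n-1)}$. If $a_0$ is smaller than a constant depending only on $n$, it follows that $a_i\to0$ and $v\le3M/4$. The same argument applies to $-v$.

Since $|v|$ attains the value $M$, we must have $|\{|v|>M/2\}|\ge c\min(M^n,1)$. Hence $M^2\min(M^n,1)\le C\sigma^2$, and $M\le C\sigma^{2/(n+2)}$. □

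**Remark.** The condition on $\varepsilon$ in Theorem 5.1 is far stronger than what is used in practice, and we do not expect it to be optimal. The loss comes from the one-step bound of Lemma 5.2, and any better bound can be inserted in Theorem 3.1(ii).

For example, let $\varphi$ be the $\ell^1$ norm, use it in $J$, and keep the Euclidean mobility. The discrete minimizer then solves (2) exactly with the pixelwise constant datum $g^\varepsilon$, as is known from [17]: it suffices to interpolate each $p^i$ linearly in the direction $e_i$. With exact distances and minimizers, monotonicity gives $\rho\le C\varepsilon$. The error for this crystalline motion is thus at most $C(\sqrt{h\log(2+t/h)}+t\varepsilon/h)$.

## References

1. F. Almgren, J.E. Taylor, and L. Wang, "Curvature-driven flows: A variational approach," *SIAM J. Control Optim.*, Vol. 31, pp. 387–438, 1993.
2. O. Alvarez, J.-M. Lasry, and P.-L. Lions, "Convex viscosity solutions and state constraints," *J. Math. Pures Appl.*, Vol. 76, pp. 265–288, 1997.
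3. V. Caselles and A. Chambolle, "Anisotropic curvature-driven flow of convex sets," *Nonlinear Anal.*, Vol. 65, pp. 1547–1577, 2006.
4. A. Chambolle, "An algorithm for total variation minimization and applications," *J. Math. Imaging Vision*, Vol. 20, pp. 89–97, 2004.
5. A. Chambolle, "An algorithm for mean curvature motion," *Interfaces Free Bound.*, Vol. 6, pp. 195–218, 2004.
6. A. Chambolle, D. De Gennaro, and M. Morini, "Discrete-to-continuum crystalline curvature flows," preprint, 2024.
7. A. Chambolle, M. Morini, M. Novaga, and M. Ponsiglione, "Existence and uniqueness for anisotropic and crystalline mean curvature flows," *J. Amer. Math. Soc.*, Vol. 32, pp. 779–824, 2019.
8. A. Chambolle, M. Morini, and M. Ponsiglione, "Existence and uniqueness for a crystalline mean curvature flow," *Comm. Pure Appl. Math.*, Vol. 70, pp. 1084–1114, 2017.
9. M.G. Crandall, H. Ishii, and P.-L. Lions, "User's guide to viscosity solutions of second order partial differential equations," *Bull. Amer. Math. Soc.*, Vol. 27, pp. 1–67, 1992.
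10. M.G. Crandall and T.M. Liggett, "Generation of semi-groups of nonlinear transformations on general Banach spaces," *Amer. J. Math.*, Vol. 93, pp. 265–298, 1971.
11. D. De Gennaro and S. Stuvard, "The Brakke-BV structure of flat flows," arXiv:2610.15511, 2026.
12. K. Deckelnick, "Error bounds for a difference scheme approximating viscosity solutions of mean curvature flow," *Interfaces Free Bound.*, Vol. 2, pp. 117–142, 2000.
13. T. Eto, Y. Giga, and K. Ishii, "An area-minimizing scheme for anisotropic mean-curvature flow," *Adv. Differential Equations*, Vol. 17, pp. 1031–1084, 2012.
14. Y. Giga and N. Požár, "Approximation of general facets by regular facets with respect to anisotropic total variation energies and its application to crystalline mean curvature flow," *Comm. Pure Appl. Math.*, Vol. 71, pp. 1461–1491, 2018.
15. P.M. Girão, "Convergence of a crystalline algorithm for the motion of a simple closed convex curve by weighted curvature," *SIAM J. Numer. Anal.*, Vol. 32, pp. 886–899, 1995.
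16. K. Ishii and H.M. Soner, "Regularity and convergence of crystalline motion," *SIAM J. Math. Anal.*, Vol. 30, pp. 19–37, 1999.
17. M. Łasica, S. Moll, and P.B. Mucha, "Total variation denoising in $\ell^1$ anisotropy," *SIAM J. Imaging Sci.*, Vol. 10, pp. 1691–1723, 2017.
18. S. Luckhaus and T. Sturzenhecker, "Implicit time discretization for the mean curvature flow equation," *Calc. Var. Partial Differential Equations*, Vol. 3, pp. 253–271, 1995.
19. H. Mitake, "On convergence rates for solutions of approximate mean curvature equations," *Proc. Amer. Math. Soc.*, Vol. 139, pp. 3691–3696, 2011.
20. J. Wang and B.J. Lucier, "Error bounds for finite-difference methods for Rudin–Osher–Fatemi image smoothing," *SIAM J. Numer. Anal.*, Vol. 49, pp. 845–868, 2011.
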